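# Branching Forward Regression for Exact Best Subset Selection in Well-Conditioned Ultra-High Dimensional Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2009) proved that forward regression (FR) retains a sparse true model whose coefficients are large enough. Without those assumptions, the natural target is the best-fitting subset of $s$ among the $d$ predictors, and the whole FR path can miss it. We show that a branching version of FR computes this subset exactly. We assume Gaussian predictors with covariance eigenvalues bounded away from zero and infinity, Gaussian errors, and a bounded signal-to-noise ratio. For sample size $n\le d$, we also assume $\log d=O(n^{\xi})$ and $s=O(n^{\xi_0})$, where $\xi+6\xi_0<1$. With probability tending to one, the algorithm is exact and uses $n^{O(s)}d^{2+o(1)}$ operations, whereas exhaustive search fits $\binom ds$ models. The regression function need not be sparse or linear, and no minimal signal strength is required. If $\log d\asymp n^\xi$, the cost is therefore $d^{2+o(1)}$ whenever $\xi_0<\xi$. Under the randomized exponential time hypothesis, no polynomial-time algorithm exists for this class of models when $\xi_0>\xi$, and the factor $n^{O(s)}$ cannot be replaced by $n^{o(s)}$.

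KEY WORDS: Best subset selection; BIC; Computational threshold; Forward regression; Sparse Riesz condition; Ultra-high dimensional predictor.

## 1. INTRODUCTION

Variable screening starts from the premise that best subset selection cannot be computed when the predictors vastly outnumber the observations. One therefore discards most predictors by a cheap rule and selects among the survivors. Fan and Lv (2008) justified this for marginal screening. Wang (2009) justified it for forward regression (FR), using only eigenvalue bounds on the covariance matrix of the Gaussian predictors.

Both theories require a sparse true model with no small coefficients. In an application such as Wang's supermarket study, there may be no such model. What is wanted is the best description of the response by a few predictors. Screening can lose that description. In Section 4, FR recovers the true model, and yet its entire path misses the best pair of predictors. This raises the question of whether the design condition of Wang (2009), without its sparsity and signal strength conditions, already makes the best subset computable.

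For general designs the problem is NP-hard (Natarajan 1995). Branch-and-bound and mixed integer methods are exact but carry no polynomial time bound (Furnival and Wilson 1974; Bertsimas, King, and Mazumder 2016). The efficient methods known to us fall into three groups.

The first group assumes an identifiable sparse model and recovers it, as best subset selection also does (Zhu et al. 2020; Guo, Zhu, and Fan 2020). The second group relaxes the goal. It accepts a constant fraction of the optimal $R^2$ (Das and Kempe 2011), a larger model (Axiotis and Sviridenko 2020; see Lin, Mirrokni, and Woodruff 2026 for a lower bound), or a small prediction error (Kelner et al. 2023; Chandrasekaran, Meka, and Stavropoulos 2025). The third group is exact under a special pattern of zeros, such as a tree or a block structure (Das and Kempe 2008; Del Pia, Dey, and Weismantel 2020). A Gaussian sample has no such pattern.

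We show that none of these concessions is necessary when $s\log n$ is at most of order $\log d$. Under normality, bounded eigenvalues, a bounded signal-to-noise ratio, and Wang's growth condition with its signal strength term deleted, the exact best subset is found in $n^{O(s)}d^{2+o(1)}$ operations with probability tending to one. Thus the part of the cost that is exponential in $s$ depends on the sample size and not on the dimension. The same bound holds for minimizing the BIC of Chen and Chen (2008) over all models of size at most $s$. A conditional lower bound shows that the exponent $O(s)$ has the right order.

The proof has two parts. First, we let FR branch over $m$ good predictors and a few clusters of correlated predictors. This approximates the optimal residual sum of squares with relative error $O(s^2m^{-3/2})$. Second, we show that Gaussian noise leaves few models this close to the optimum, so all of them can be listed.

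Several ingredients have precedents. Das and Kempe (2008) bound the effect of ignoring small covariances. Jin, Zhang, and Zhang (2014) screen connected subsets of a thresholded Gram matrix. Optimization over small vertex sets in bounded degree graphs was studied by Cai, Chan, and Chan (2006). The principle that noise separates an optimum from its competitors is due, for linear objectives with independently perturbed coefficients, to Beier and Vöcking (2006). Here the objective is quadratic, and $n$ errors are shared by as many as $\exp(n^\xi)$ predictors, so a different argument is needed.

Section 2 describes the method and Section 3 states its properties. Section 4 gives an example, and Section 5 discusses limitations. The proofs are in the appendixes.

## 2. BRANCHING FORWARD REGRESSION METHOD

### 2.1 Model and Notation

Let $x_1,\dots,x_d\in\mathbb R^n$ be the columns of the design matrix, rescaled to unit length. Rescaling does not change any least squares fit. The response vector is

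$$y=f+\sigma\varepsilon, \tag{2.1}$$

where $f\in\mathbb R^n$ is the mean and $\sigma>0$. We do not assume that $f$ is a linear combination of the predictors.

For a model $A\subset\{1,\dots,d\}$, let $X_A$ be the matrix of its columns, $P_A$ the projection onto their span, and $Q_A=\mathbf I_n-P_A$. Write $\mathrm{RSS}(A)=\|Q_Ay\|^2$. Fix a size $s\ge1$. For $|A|\le s$, define

$$\mathrm{RSS}^*(A)=\min\{\mathrm{RSS}(T):T\supset A,\ |T|=s\},\qquad \mathrm{RSS}^*=\mathrm{RSS}^*(\emptyset).$$

A *best subset* is a model of size $s$ that attains $\mathrm{RSS}^*$. The number of nearly optimal models is

$$\mathcal N(\delta)=\#\{T:|T|=s,\ \mathrm{RSS}(T)\le(1+\delta)\mathrm{RSS}^*\}.$$

Running times count arithmetic operations and comparisons. Ties are broken by a fixed rule.

### 2.2 The Algorithm

Branching forward regression (BFR) takes a width $m$ and a tolerance $\delta$.

*Step 1* (Correlation graph). Call $j\ne k$ *neighbors* if each is among the $m$ other predictors with the largest absolute inner product with the other. Every index has at most $m$ neighbors. A set of indices is *connected* if it induces a connected subgraph.

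*Step 2* (Branching rule). For a model $I$ with $|I|<s$, the candidate set $\mathcal C(I)$ consists of the following indices outside $I$.

- **(a)** The $m$ indices $j$ with the smallest $\mathrm{RSS}(I\cup\{j\})$.
- **(b)** All neighbors of members of $I$. An index outside $I$ that is covered by neither (a) nor (b) is called *remote* from $I$.
- **(c)** For each $1\le k\le s-|I|$, the members of $B_k$ and their neighbors. Here $B_k$ minimizes $\mathrm{RSS}(I\cup B)$ over connected sets $B$ of $k$ remote indices, if such a set exists.

For any $A$ with $|A|\le s$, grow a tree with root $A$ in which the children of $I$ are the models $I\cup\{j\}$, $j\in\mathcal C(I)$. Its leaves have size $s$. Let $V(A)$ be the smallest RSS among them.

*Step 3* (Forward screening). Set $\mathbb L_0=\{\emptyset\}$. For $k=1,\dots,s$, let

$$\mathbb L_k=\big\{A\cup\{j\}:A\in\mathbb L_{k-1},\ j\notin A,\ V(A\cup\{j\})\le e^{\delta}V(\emptyset)\big\}.$$

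Return the model in $\mathbb L_s$ with the smallest RSS.

Ordinary FR corresponds to rule (a) alone, with $m=1$.

## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

Our first two theorems concern a fixed design. They use the sparse Riesz condition of Zhang and Huang (2008), with an arbitrary constant $\kappa\ge1$.

**(R)** We have $2m\le d$, and the eigenvalues of $X_A^\top X_A$ lie in $[\kappa^{-1},\kappa]$ whenever $|A|\le2m$.

The lack of fit of the best $s$-variable approximation to the mean is measured by

$$\omega=1+\frac{\min_{|T|=s}\|Q_Tf\|^2}{n\sigma^2}.$$

For random designs we use the following conditions.

**(C1)** *Normality.* Before rescaling, the rows of the design are independent $N(0,\Sigma)$ vectors. The error $\varepsilon\sim N(0,\mathbf I_n)$ is independent of the design and $f$ jointly.

**(C2)** *Covariance.* The eigenvalues of $\Sigma$ lie between constants $0<\tau_{\min}\le\tau_{\max}<\infty$.

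**(C3)** *Noise level.* $\omega=O_P(1)$.

**(C4)** *Growth.* For constants $\nu>0$, $\xi>0$ and $\xi_0\ge0$ with $\xi+6\xi_0<1$, we have $n\le d$, $\log d\le\nu n^\xi$, and $s\le\nu n^{\xi_0}$.

Condition (C3) holds whenever $\|f\|^2=O_P(n\sigma^2)$, that is, whenever the signal-to-noise ratio is bounded. It also holds for every $s$-sparse linear model, at any noise level. Wang (2009) assumes a linear model of size $O(n^{\xi_0})$, with nonzero coefficients of order at least $n^{-\xi_{\min}}$, and requires $\xi+6\xi_0+12\xi_{\min}<1$. Here there is no counterpart of $\xi_{\min}$, and $s$ is chosen by the user.

### 3.2 Exactness and Running Time

The first result is deterministic.

**Theorem 1.** *Assume (R) and $m\ge\max(s^2,2\kappa^3s)$. Put $\delta_0=32\kappa^9s^2m^{-3/2}$. The following hold for every $y\in\mathbb R^n$.*

*(i) For every $|A|\le s$,*
$$\mathrm{RSS}^*(A)\le V(A)\le e^{\delta_0}\,\mathrm{RSS}^*(A).$$
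*Given the graph of Step 1, $V(A)$ is computed in $nd\,m^{O(s)}$ operations.*

*(ii) If $\delta\ge\delta_0$, then $\mathbb L_s$ contains every best subset, and BFR uses at most $nd^2m^{O(s)}\mathcal N(e^{2\delta}-1)$ operations.*

The constants in $O(s)$ are absolute. The exponent $3/2$ is essential for what follows. For rule (a) alone, the same argument gives a relative error of order $s/m$. With $m$ of order $n/\log d$, this is about $s\log d/n$, which is as large as the whole contribution of $s$ spurious predictors. Rules (b) and (c) gain a further factor $s/\sqrt m$. At this finer resolution, the noise leaves few competitors.

**Theorem 2.** *For each $\kappa\ge1$ there is a constant $C$ with the following property. Let the design and $f$ be fixed, and let $\varepsilon\sim N(0,\mathbf I_n)$. Assume (R), $m\ge\max(s^2,Cs)$, and $n\ge2s\log d$. If $0<\delta\le\log d/(C\omega n)$, then*

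$$E\,\mathcal N(\delta)\le3+2m^s\exp\Big\{C\delta\omega ns\Big(1+\frac{\omega n}{m\log d}\Big)\Big\}.$$

Combining the two theorems gives the main result. Its tuning parameters do not involve $\sigma$, $\Sigma$, or the constants in (C2)–(C4).

**Theorem 3.** *Assume model (2.1) and conditions (C1)–(C4). Run BFR with*
$$m=\lfloor n/(\log n\,\log d)\rfloor,\qquad \delta=s^2m^{-3/2}\log n .$$
*With probability tending to one, it returns a best subset and uses at most $n^{O(s)}d^{2+o(1)}$ operations. If $\|f\|^2=O_P(n\sigma^2)$, this holds simultaneously for the runs with sizes $1,\dots,s$.*

The cost is polynomial in $d$ if $s\log n=O(\log d)$, and it is $d^{2+o(1)}$ if $s\log n=o(\log d)$. The latter holds when $\log d\asymp n^\xi$ and $\xi_0<\xi$.

Now consider the criterion

$$\mathrm{BIC}(A)=\log\{\mathrm{RSS}(A)/n\}+|A|(\log n+2\log d)/n$$

of Chen and Chen (2008). Wang (2009) minimizes it along the FR path. For a bounded signal-to-noise ratio, Theorem 3 gives its global minimizer over all models of size at most $s$.

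### 3.3 A Computational Threshold

The randomized exponential time hypothesis states that, for some $c>0$, no randomized algorithm with error probability at most $1/3$ solves 3-SAT on $N$ variables in time $O(2^{cN})$.

Let $\mathcal P$ be the family of linear models satisfying (C1) with $\sigma=1$, signal variance at most $4/3$, and eigenvalues of $\Sigma$ in $[3/4,5/4]$. All of them satisfy (C2) and (C3). Call an algorithm *valid* for $(n,d,s)$ if it returns a best subset with probability at least $3/4$ under every member of $\mathcal P$ of those dimensions. The data are supplied to polynomially many digits.

**Theorem 4.** *Assume the randomized exponential time hypothesis.*

*(i) Let $0<\xi<\xi_0$ and $\xi+6\xi_0<1$. No algorithm with running time $d^{O(1)}$ is valid for all large $n$, $d=\lfloor\exp(n^\xi)\rfloor$, and all $s\le n^{\xi_0}$.*

*(ii) No algorithm with running time $n^{o(s)}d^{O(1)}$ is valid for all large $n$, $d=n$, and all $s\le n^{1/7}$.*

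Under this hypothesis, and within (C1)–(C4) with $\log d\asymp n^\xi$, the boundary of polynomial-time best subset selection is therefore $\xi_0=\xi$.

## 4. AN ILLUSTRATIVE EXAMPLE

Running FR longer and then searching within its path is not a substitute for branching. Let $X_1,X_2,X_3$, the error $e$, and $U_k,W_k$ for $k\ge1$ be independent standard normal variables. Put $Z=(X_1+X_2+X_3)/\sqrt3$ and $Y=Z+e$. The remaining predictors come in pairs,

$$X_{2k+2}=U_k,\qquad X_{2k+3}=U_k+0.1W_k+0.5Z\,\mathbf 1\{k=1\},\qquad 1\le k\le (d-3)/2 .$$

Let $d/n\to\infty$ and $\log d=O(n^\xi)$ with $\xi<1$. Conditions (C1)–(C4) hold with $s=2$.

The pair $\{4,5\}$ explains $25/26$ of the variance of $Z$, and no other pair explains more than $2/3$. Since $\log d=o(n)$, the values $\mathrm{RSS}(A)/n$ converge to their population values uniformly over $|A|\le3$. Hence $\{4,5\}$ is the best subset with probability tending to one.

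In each of the first three steps of FR, an unused member of $\{1,2,3\}$ explains an additional $1/3$. The predictor $X_5$ explains less than $1/5$, and the others explain nothing. So FR begins with the true model $\{1,2,3\}$ with probability tending to one.

After these three columns are projected out, the pairs are exchangeable. FR started from $\{1,2,3\}$ therefore selects $X_4$ or $X_5$ before step $n$ with probability at most $2n/(d-3)\to0$. The last step can add only one of them. Thus, with probability tending to one, no second-stage method applied to the FR path can return the best subset. By Theorem 3, BFR returns it.

## 5. CONCLUDING REMARKS

Under (C1)–(C4), the eigenvalue bounds that make FR a consistent screening method also make exact best subset selection possible in polynomial time, provided $s\log n=O(\log d)$.

This is a result about computational complexity. We have not optimized the constants or run simulations, and we do not claim that BFR as stated is practical. When $d$ is a small power of $n$, Theorem 3 does not improve on exhaustive search, and Theorem 4(ii) limits what any method can gain there.

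The boundary case $\xi_0=\xi$ is not settled. We also do not know whether the factor $d^2$ can be reduced to $d$, or whether $\xi+6\xi_0<1$ is necessary. Non-Gaussian errors and designs with strong common factors are not covered.

## APPENDIX A: THREE LEMMAS AND THEIR PROOFS

We use two standard facts about $\varepsilon\sim N(0,\mathbf I_n)$; see Boucheron, Lugosi, and Massart (2013).

- *Gaussian concentration.* An $L$-Lipschitz function of $\varepsilon$ exceeds its mean by $u$ with probability at most $\exp\{-u^2/(2L^2)\}$.
- *Sudakov's inequality.* If $v_1,\dots,v_r$ are at mutual distance at least $b$, then $E\max_iv_i^\top\varepsilon\ge c_0b\sqrt{\log r}$, for an absolute constant $c_0>0$.

**Lemma 1.** *Assume (R), and let $v\in\mathbb R^n$.*

*(i) The $m$th largest of the numbers $(x_j^\top v)^2$ is at most $\kappa\|v\|^2/m$.*

*(ii) Let $I$ and $J$ be disjoint, with $|I|+|J|\le2m$. Then $G=X_J^\top Q_IX_J$ has eigenvalues in $[\kappa^{-1},\kappa]$. With $c=X_J^\top Q_Iv$,*
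$$\|(P_{I\cup J}-P_I)v\|^2=c^\top G^{-1}c\le\kappa\|c\|^2 .$$

*Proof.* Part (i) follows from $\|X_A^\top v\|^2\le\kappa\|v\|^2$ for $|A|=m$. For (ii), $G^{-1}$ is a principal submatrix of $(X_{I\cup J}^\top X_{I\cup J})^{-1}$, and $P_{I\cup J}-P_I$ is the projection onto the span of $Q_IX_J$. ∎

For a given $I$, write $\Phi(J)=\mathrm{RSS}(I)-\mathrm{RSS}(I\cup J)$. The next lemma says that remote predictors contribute little, and that separate groups of them contribute almost additively.

**Lemma 2.** *Assume (R) and $m\ge\max(s^2,2\kappa^3s)$. Let $|I|<s$, and let $J$ consist of indices remote from $I$, with $|I|+|J|\le s$.*

*(i) $\mathrm{RSS}(I)\le2\,\mathrm{RSS}(I\cup J)$.*

*(ii) Suppose $J$ is the disjoint union of $B$ and $D$, and no member of $B$ is a neighbor of a member of $D$. Then*
$$|\Phi(J)-\Phi(B)-\Phi(D)|\le8\kappa^9|B|\,s\,m^{-3/2}\,\mathrm{RSS}(I).$$

*Proof.* Let $c_j=x_j^\top Q_Iy$. For $j\notin I$, Lemma 1(ii) and $\|x_j\|=1$ give $c_j^2\le\Phi(\{j\})\le\kappa c_j^2$. A remote index is not covered by rule (a). Hence Lemma 1(i) gives

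$$c_j^2\le\eta^2:=\kappa^2\,\mathrm{RSS}(I)/m\qquad(j\in J). \tag{A.1}$$

Consequently $\Phi(J)\le\kappa s\eta^2\le\mathrm{RSS}(I)/2$, which proves (i).

For (ii), assume $B$ and $D$ are nonempty, and put $k=|B|$. By Lemma 1(i), distinct indices $j,l$ that are not neighbors satisfy $(x_j^\top x_l)^2\le\kappa/m$. A remote index $j$ has no neighbor in $I$, so

$$\|P_Ix_j\|^2\le\kappa\|X_I^\top x_j\|^2\le\kappa^2s/m .$$

Since $s\le\sqrt m$, for $j\in B$ and $l\in D$ we obtain

$$|x_j^\top Q_Ix_l|\le\sqrt{\kappa/m}+\kappa^2s/m\le\mu:=2\kappa^2/\sqrt m .$$

Let $G=X_J^\top Q_IX_J$. Let $G_0$ be its block diagonal part for the partition $(B,D)$, and let $H$ be its $(B,D)$ block. Then $\|H\|\le\mu\sqrt{ks}$. Put $\gamma=G^{-1}c_J$ and $\gamma^0=G_0^{-1}c_J$. By Lemma 1(ii),

$$\Phi(J)-\Phi(B)-\Phi(D)=-\gamma^\top(G-G_0)\gamma^0=-\gamma_B^\top H\gamma_D^0-\gamma_B^{0\top}H\gamma_D. \tag{A.2}$$

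By (A.1), $\|\gamma_D\|$ and $\|\gamma_D^0\|$ are at most $\kappa\eta\sqrt s$, and $\|\gamma_B^0\|\le\kappa\eta\sqrt k$. The equation $G_{BB}\gamma_B=c_B-H\gamma_D$ gives

$$\|\gamma_B\|\le\kappa\eta\sqrt k\,(1+\kappa s\mu).$$

Thus (A.2) is at most $\kappa^2ks\mu\eta^2(2+\kappa s\mu)$ in absolute value. As $2+\kappa s\mu\le4\kappa^3$, part (ii) follows. ∎

The last lemma says that every small model can be improved appreciably by one more predictor, whatever the mean.

**Lemma 3.** *Under the assumptions of Theorem 2, with $C$ large enough, there is a constant $a>0$ depending only on $\kappa$ such that, with probability at least $1-d^{-s}$,*

$$\max_j(x_j^\top Q_Dy)^2\ge a^2\sigma^2\log d\qquad\text{for all }|D|=s-1. \tag{A.3}$$

*Proof.* Define $a$ by $2a=c_0\sqrt{2/(3\kappa)}$, and let $q=\lceil4\kappa s/a^2\rceil$. We have $s\le\sqrt d$ and $d\ge2m\ge2Cs$. For large $C$, it follows that $q\le m$ and $\lfloor(d-s)/q\rfloor\ge d^{1/3}$.

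Fix $D$. Split its complement into groups $J_1,\dots,J_q$, each with at least $d^{1/3}$ indices, and put

$$S=\sum_{i=1}^q\max_{j\in J_i}|x_j^\top Q_Dy| .$$

By Lemma 1(ii), the vectors $Q_Dx_j$, $j\notin D$, are at mutual distance at least $\sqrt{2/\kappa}$. Each summand of $S$ is a seminorm of $y$. By the triangle inequality and the symmetry of $\varepsilon$, its expectation is at least its expectation when $f=0$. Sudakov's inequality then gives $ES\ge2a\sigma q\sqrt{\log d}$.

Next, $S$ is a maximum of linear forms $v^\top Q_Dy$, where $v$ is a signed sum of $q$ distinct columns. By (R), $\|v\|\le\sqrt{\kappa q}$. So $S$ is $\sigma\sqrt{\kappa q}$-Lipschitz in $\varepsilon$, and

$$P\big(S<a\sigma q\sqrt{\log d}\big)\le\exp\{-a^2q\log d/(2\kappa)\}\le d^{-2s}.$$

A union bound over the at most $d^s$ sets $D$ proves (A.3). ∎

## APPENDIX B: PROOF OF THEOREM 1

*Step 1* (Approximation). Every leaf of the tree rooted at $A$ contains $A$ and has size $s$. Hence $V(A)\ge\mathrm{RSS}^*(A)$.

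For the upper bound, we walk down the tree while maintaining a node $I$ and a target $T\supset I$ of size $s$. Initially $I=A$, and $T$ attains $\mathrm{RSS}^*(A)$. Suppose $I\ne T$. If $T\setminus I$ contains a candidate $j\in\mathcal C(I)$, move to $I\cup\{j\}$ and keep the target.

Otherwise, all members of $J=T\setminus I$ are remote from $I$. Let $B$ be a connected component of $J$, and put $k=|B|$ and $D=J\setminus B$. The set $B_k$ of rule (c) exists, and $\Phi(B_k)\ge\Phi(B)$. Since $J$ contains no candidate, $D$ contains neither a member of $B_k$ nor a neighbor of one. So $T'=I\cup D\cup B_k$ has size $s$, and Lemma 2(ii) applies to both $(B,D)$ and $(B_k,D)$. Together with Lemma 2(i), this gives

$$\begin{aligned}
\mathrm{RSS}(T')-\mathrm{RSS}(T)&=\Phi(B\cup D)-\Phi(B_k\cup D)\\
&\le16\kappa^9ks\,m^{-3/2}\,\mathrm{RSS}(I)\\
&\le32\kappa^9ks\,m^{-3/2}\,\mathrm{RSS}(T).
\end{aligned} \tag{B.1}$$

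The model $I\cup B_k$ is a descendant of $I$. Indeed, one member of $B_k$ can be added by rule (c), and by connectedness the others can then be added successively by rule (b). Move to $I\cup B_k$ and replace $T$ by $T'$.

The walk ends at a leaf equal to its target. The values of $k$ used in the replacements sum to at most $s$. By (B.1), the RSS of this leaf is at most $e^{\delta_0}\mathrm{RSS}^*(A)$.

*Step 2* (Cost of one tree). We have

$$|\mathcal C(I)|\le m+sm+s^2(m+1)\le4m^2,$$

so the tree has $m^{O(s)}$ nodes. The connected sets of size $k\le s$ can be listed by choosing one index and repeatedly adding a neighbor, in at most $d(sm)^{k-1}$ ways. One regression costs $O(ns^2)$ operations. The total is $nd\,m^{O(s)}$, which proves (i).

*Step 3* (Exactness). Let $T$ be a best subset. Every $A\subset T$ satisfies

$$V(A)\le e^\delta\,\mathrm{RSS}^*\le e^\delta V(\emptyset).$$

By induction, $\mathbb L_k$ contains every subset of $T$ of size $k$. In particular, $T\in\mathbb L_s$.

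Conversely, every $A\in\mathbb L_k$ is contained in a model of size $s$ whose RSS equals $V(A)\le e^{2\delta}\mathrm{RSS}^*$. Hence $\sum_k|\mathbb L_k|\le2^s\mathcal N(e^{2\delta}-1)$. Each listed model requires at most $d$ trees, and the graph costs $O(nd^2)$ operations. This proves (ii). ∎

## APPENDIX C: PROOF OF THEOREM 2

We divide the models into at most $2m^s$ nonrandom classes. We then show that a slight stretch of $y$ turns a nearly optimal model into the unique winner of its class. The bound follows because each class has at most one unique winner.

*Step 1* (The classes). Grow a tree from $\emptyset$ in which the children of $I$ are obtained by adding one of the $m$ indices $j\notin I$ with the largest $|x_j^\top Q_If|$. This tree is nonrandom, and it has at most $2m^s$ nodes of size at most $s$.

For a model $A$ of size $s$, descend from the root through subsets of $A$, by a fixed rule, until no child is a subset of $A$. Call the final node $I(A)$. Two models belong to the same class if they have the same final node.

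Write $I=I(A)$ and $\Pi_A=P_A-P_I$. By Lemma 1(i), every $j\in A\setminus I$ satisfies $(x_j^\top Q_If)^2\le\kappa\|Q_If\|^2/m$. By Lemma 1(ii),

$$\|\Pi_Af\|^2\le\frac{\kappa^2s}{m}\|Q_If\|^2=\frac{\kappa^2s}{m}\big(\|\Pi_Af\|^2+\|Q_Af\|^2\big).$$

For $C\ge2\kappa^2$, it follows that

$$\|\Pi_Af\|^2\le2\kappa^2s\,\|Q_Af\|^2/m. \tag{C.1}$$

*Step 2* (A typical event). Let $\mathcal G$ be the event on which (A.3) holds, $\|\varepsilon\|\le2\sqrt n$, and $\|P_A\varepsilon\|\le3\sqrt{s\log d}$ for all $|A|=s$. By Lemma 3, Gaussian concentration, and $n\ge2s\log d$, we have $P(\mathcal G^c)\le3d^{-s}$. There are at most $d^s$ models, so $\mathcal G^c$ contributes at most 3 to $E\mathcal N(\delta)$.

Fix $A$, and let $\mathcal E_A$ be the set of responses in $\mathcal G$ for which $\mathrm{RSS}(A)\le(1+\delta)\mathrm{RSS}^*$. On $\mathcal G$,

$$\mathrm{RSS}^*\le(\sqrt{\omega-1}+2)^2n\sigma^2\le5\omega n\sigma^2 .$$

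Our assumptions imply $\delta\le1$. Hence, on $\mathcal E_A$,

$$\mathrm{RSS}(A)-\mathrm{RSS}^*\le g:=5\delta\omega n\sigma^2$$

and

$$\|Q_Af\|\le\sqrt{\mathrm{RSS}(A)}+\sigma\|\varepsilon\|\le6\sigma\sqrt{\omega n}.$$

With (C.1), this gives

$$\|\Pi_Ay\|\le R:=9\kappa\sigma\sqrt{s\omega n/m}+3\sigma\sqrt{s\log d}. \tag{C.2}$$

Put $\rho^2=a^2\sigma^2\log d$ and $t=8\kappa g/\rho^2$. For large $C$, the bound on $\delta$ gives $t\le1$, and hence $g\le\rho^2/8$.

*Step 3* (Separation of fitted values). Let $y\in\mathcal E_A$, and let $B\ne A$ be another model of size $s$. Choose $j\in A\setminus B$. By (A.3), adding a suitable predictor to $A\setminus\{j\}$ lowers its RSS by at least $\rho^2$. Therefore

$$\mathrm{RSS}(A\setminus\{j\})\ge\mathrm{RSS}^*+\rho^2\ge\mathrm{RSS}(A)+\rho^2/2 .$$

Let $\hat\beta_j$ be the least squares coefficient of $x_j$ in model $A$. Then

$$\hat\beta_j^2\ge\hat\beta_j^2\,\|Q_{A\setminus\{j\}}x_j\|^2=\mathrm{RSS}(A\setminus\{j\})-\mathrm{RSS}(A)\ge\rho^2/2 .$$

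The vector $P_Ay-P_By$ is a combination of at most $2s$ columns in which $x_j$ has coefficient $\hat\beta_j$. By (R),

$$\|P_Ay-P_By\|^2\ge\rho^2/(2\kappa). \tag{C.3}$$

*Step 4* (Stretching the response). For $y\in\mathcal E_A$, let $p_A=\Pi_Ay$ and $y'=y+tp_A$. Let $B\ne A$ belong to the class of $A$, and put $p_B=\Pi_By$. Since $I(A)=I(B)$,

$$p_A-p_B=P_Ay-P_By,\qquad\|p_A\|^2-\|p_B\|^2=\mathrm{RSS}(B)-\mathrm{RSS}(A)\ge-g .$$

The vector $p_A$ is orthogonal to the columns in $I(A)$. Hence

$$2p_A^\top Q_By=2\|p_A\|^2-2p_A^\top p_B=\|p_A\|^2-\|p_B\|^2+\|p_A-p_B\|^2 .$$

Also $Q_Ay'=Q_Ay$. Using (C.3), we obtain

$$\begin{aligned}
\|Q_By'\|^2-\|Q_Ay'\|^2&\ge\mathrm{RSS}(B)-\mathrm{RSS}(A)+2t\,p_A^\top Q_By\\
&\ge-(1+t)g+t\rho^2/(2\kappa)\ \ge\ 2g>0 .
\end{aligned}$$

Thus $y'$ belongs to $\mathcal W_A$, the set of responses for which $A$ has strictly smaller RSS than every other model in its class.

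*Step 5* (Change of variables). Let $\varphi$ be the $N(f,\sigma^2\mathbf I_n)$ density. On $\mathcal E_A$ we have $\sigma\|P_A\varepsilon\|\le R$. By (C.2),

$$\|y'-f\|^2-\|y-f\|^2=2t\sigma\,\varepsilon^\top p_A+t^2\|p_A\|^2\le3tR^2 .$$

So $\varphi(y)\le K\varphi(y')$, where $K=\exp\{3tR^2/(2\sigma^2)\}$. The map $y\mapsto y'=(\mathbf I_n+t\Pi_A)y$ is a nonrandom linear bijection with determinant at least one. Therefore

$$P(\mathcal E_A)\le K\int_{\mathcal E_A}\varphi(y')\,dy\le K\,P(\mathcal W_A).$$

The sets $\mathcal W_A$ within one class are disjoint. Summing over all models gives $E\mathcal N(\delta)\le3+2m^sK$. Finally,

$$t=\frac{40\kappa\,\delta\omega n}{a^2\log d},\qquad \frac{R^2}{\sigma^2}\le162\kappa^2s\Big(\frac{\omega n}{m}+\log d\Big).$$

Substituting these into $K$ and enlarging $C$ proves the theorem. ∎

## APPENDIX D: PROOF OF THEOREM 3

*Step 1* (The design). The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek 2001). Take $k=2m$ and $u=\sqrt n/4$, and apply this to each set of $2m$ columns after whitening by its covariance matrix.

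There are at most $d^{2m}\le e^{2n/\log n}$ such sets. With probability tending to one, all the corresponding sample covariance matrices therefore have eigenvalues in $[\tau_{\min}/4,\,9\tau_{\max}/4]$. After rescaling the columns, (R) holds with $\kappa=9\tau_{\max}/\tau_{\min}$.

By (C4), $m/s^2\to\infty$ and $s\log d=o(n)$. Moreover $\delta\to0$, and $\delta\ge\delta_0$ for large $n$. By Theorem 1, BFR is then exact, and its cost is at most $nd^2m^{O(s)}\mathcal N(3\delta)$.

*Step 2* (The competitors). Condition on a design and a mean for which (R) holds and $\omega\le\log n$. By (C3), this event has probability tending to one. On it, $1+\omega n/(m\log d)=O(\log^2n)$. Hence

$$\frac{\delta\omega ns}{\log d}\Big(1+\frac{\omega n}{m\log d}\Big)
=O\Big(s^3\sqrt{\frac{\log d}{n}}\,\log^6n\Big)
=O\big(n^{(\xi+6\xi_0-1)/2}\log^6n\big)\to0 .$$

Thus Theorem 2 applies with tolerance $3\delta$, and the conditional expectation of $\mathcal N(3\delta)$ is at most $3+2m^sd^{o(1)}$. By Markov's inequality, $\mathcal N(3\delta)$ is at most $n$ times this bound, except with conditional probability $1/n$. The cost is therefore $n^{O(s)}d^{2+o(1)}$.

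For every model size, $\omega\le1+\|f\|^2/(n\sigma^2)$. If $\|f\|^2=O_P(n\sigma^2)$, the preceding bounds hold uniformly over the sizes $1,\dots,s$. Since $s/n\to0$, a union bound proves the last assertion. ∎

## APPENDIX E: PROOF OF THEOREM 4

Consider the problem of deciding whether a graph on $N$ vertices has an independent set of size $s$. Under the exponential time hypothesis, it cannot be solved in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001), or in time $N^{o(s)+O(1)}$ (Chen et al. 2006). The reductions are deterministic, so the randomized hypothesis excludes randomized algorithms with the same running times.

*Step 1* (Encoding a graph). Given a graph and $s\le N$, choose $n$ and $d$ as follows.

- For (i), take $n=\lceil N^{1/\xi_0}\rceil$ and $d=\lfloor\exp(n^\xi)\rfloor$.
- For (ii), take $n=d=N^7$.

In both cases $s$ is in the permitted range, $n\ge N^6$, $\log d=o(N)$, and $d\ge N$ for large $N$.

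Identify the vertices with the first $N$ predictors. Let $\Sigma$ be the identity plus $1/(4N)$ times the adjacency matrix, padded with zeros. Its eigenvalues lie in $[3/4,5/4]$. Let $c$ have entries $N^{-1/2}$ on the vertices and zero elsewhere. Take the linear model with coefficient vector $\Sigma^{-1}c$ and $\sigma=1$. Its signal variance is $c^\top\Sigma^{-1}c\le4/3$, so it belongs to $\mathcal P$.

Suppose that $A$ contains $k$ vertices, which span $\ell$ edges. Let $W$ be their adjacency matrix divided by $4N$. The population variance explained by $A$ is $N^{-1}\mathbf 1^\top(\mathbf I+W)^{-1}\mathbf 1$. We have $\mathbf 1^\top W\mathbf 1=\ell/(2N)$ and $\|W\mathbf 1\|^2\le\ell/(8N)$. The identity $(\mathbf I+W)^{-1}=\mathbf I-W+W(\mathbf I+W)^{-1}W$ then gives

$$\mathbf 1^\top(\mathbf I+W)^{-1}\mathbf 1\le k-\frac{\ell}{2N}+\frac43\cdot\frac{\ell}{8N}=k-\frac{\ell}{3N}.$$

So an independent set of $s$ vertices explains exactly $s/N$. Every other model of size $s$ explains at most $s/N-1/(3N^2)$.

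*Step 2* (Sampling). Draw $n$ observations from this model. Let $v(A)\le7/3$ be the population residual variance of $A$. For $|A|=s$, the ratio $\mathrm{RSS}(A)/v(A)$ has a $\chi^2_{n-s}$ distribution. Chi-square concentration and a union bound give

$$\max_{|A|=s}\Big|\frac{\mathrm{RSS}(A)}{n-s}-v(A)\Big|=O_P\Big(\sqrt{\frac{s\log d}{n}}\Big)=o_P(N^{-2}),$$

uniformly over graphs. If an independent set of size $s$ exists, then with probability tending to one every best subset is such a set.

Run a valid algorithm on the simulated data, and answer yes exactly when its output is an independent set of $s$ vertices. A yes answer is always correct. If such a set exists, it is found with probability at least $3/4-o(1)$. The data can be simulated to the required precision in time polynomial in $nd$.

The total time would be $d^{O(1)}=2^{o(N)}$ in case (i), and $N^{o(s)+O(1)}$ in case (ii). Both contradict the hypothesis. ∎
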